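\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Stable Multi-Step Reasoning on Quadratic Functions\\ from $O(d)$ Examples and an Uninformative Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-layer transformer trained with chain of thought to predict the weight vector $\theta^\star\in\R^d$ of a quadratic function from $n$ in-context examples. Li, Zhang, Duan, and Zhang state that gradient flow reaches inference loss $1/\mathrm{poly}(d)$ when $n=\Theta(d^2\log^5d)$ and the chain starts at a known multiple of $\theta^\star$. We ask: \emph{Can the model learn to find $\theta^\star$ without this hint, from $O(d)$ examples, and stay accurate however long it reasons?} First, we show that their polynomial activations are unstable in expectation: in their regime, their construction has inference loss at least $\exp(d^6)$. Second, we temper the tails of the activations, and of the update that generates the training chains, and answer the question positively. With $O(d)$ examples and a start independent of $\theta^\star$, gradient flow on chains of length $T=O(\log(d/\epsilon))$ yields, in time $O(T)$, a model with inference loss at most $\epsilon$ at every length $m\ge T$. Here $\epsilon$ may be as small as $e^{-cd}$. Finally, we show that $\Omega(d)$ examples are necessary, and that Lipschitz heads with bounded weights need $\Omega(\log d)$ steps.
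\end{abstract}

\section{Introduction}

A model that reasons in several steps is trained on correct prefixes, but at test time it reads its own outputs. Li, Zhang, Duan, and Zhang \cite{li} bound the resulting error through products of input Jacobian norms, whose sum they call the error amplification factor. To learn whether training keeps this factor small, one needs a task on which both training and generation can be analyzed.

In-context weight prediction is such a task. For linear functions, Huang, Wang, and Lee \cite{huang} prove that a one-layer transformer learns to emit the iterates of gradient descent. The main theorem of \cite[Theorem 3.4]{li} treats quadratic functions $y=(x^\top\theta^\star)^2$ and a transformer with three polynomial heads. It has three limitations. The prompt holds $\Theta(d^2\log^5d)$ examples, although there are only $d$ unknowns. The chain starts at $\theta_0=\alpha_0\theta^\star$ for a constant $\alpha_0$, so the answer can be read off the prompt. The guarantee covers a single length $T=\Theta(\log d)$.

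We remove all three. We first identify an obstacle. Iterating a cubic update amplifies rare prompts doubly exponentially, and these prompts dominate the expected loss. As a result, the bound of \cite{li} fails at the weights that its proof gives as the limit of training (Proposition \ref{prop:blow}).

We therefore give the activations slowly growing tails, and we generate the training chains with the corresponding update. The activations are matched so that $\pm\theta^\star$ remain exact fixed points on every prompt. We keep the data distribution, the three-head architecture, the weight sharing, and the training algorithm of \cite{li}. Our main result, Theorem \ref{thm:main}, shows that gradient flow learns this update, and that the trained model recovers $\pm\theta^\star$ from $O(d)$ examples and a random unit vector.

\textbf{Summary of contributions.} First, we reduce the number of examples from $\Theta(d^2\log^5d)$ to the optimal order $d$, and we remove the informative start. Second, we bound the expected inference loss at all lengths at once, down to $e^{-cd}$, and we bound the amplification factor of long chains by a constant. Third, we allow more initial weights, including a zero value matrix. Finally, we show that the polynomial construction has to be changed, and we prove lower bounds on the numbers of examples and steps.

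\section{Preliminaries}

Let $\theta^\star,x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. Put $y_j=(x_j^\top\theta^\star)^2$, $X=[x_1,\dots,x_n]$, and $y=[y_1,\dots,y_n]$. As in \cite{li}, the input after $i$ steps and the transformer are
\[
Z_i=\begin{bmatrix}X&0&\cdots&0\\ y&0&\cdots&0\\ 0&\theta_0&\cdots&\theta_i\\ 0&1&\cdots&1\end{bmatrix},\qquad
f_W(Z)=Z_{[:,-1]}+\sum_{h=1}^3W^{PV_h}Z\,\phi_h\Big(\frac{Z^\top W^{KQ_h}Z_{[:,-1]}}{n}\Big).
\]
The activations $\phi_h$ act entrywise. Weight matrices are divided into blocks of sizes $(d,1,d,1)$. We use the normalized variables $w_i=\theta_i/\sqrt d$, $w^\star=\theta^\star/\sqrt d$, and $\bar y_j=y_j/d$.

\textbf{Starts.} We treat two choices of $\theta_0$, each with a set $\cS$ of correct normalized answers.
\begin{itemize}
\item \emph{Cold start:} $\theta_0$ is a uniformly random unit vector, independent of $(X,\theta^\star)$. The prompt does not determine the sign of $\theta^\star$, so $\cS=\{\pm w^\star\}$.
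\item \emph{Warm start:} $\theta_0=\alpha_0\theta^\star$ for a fixed $\alpha_0\in(0,1)$, and $\cS=\{w^\star\}$. The setting of \cite{li} is $\alpha_0\in[3/4,1)$.
\end{itemize}

\textbf{Ground-truth steps.} For a tempering level $R\ge1$, define
\begin{gather*}
\phi(t)=4R^2\big[(1+t^2/R^2)^{1/4}-1\big],\qquad \Phi(u,y)=\tfrac14\big[\phi(u+y)-\phi(u-y)\big],\\
\chi(u)=\Phi(u,u^2),\qquad \psi(u,y)=\Phi(u,y)-\chi(u).
\end{gather*}
Fix $\kappa\in(0,1/24]$ and put $\gamma=2\kappa$. The ground-truth chain is
\begin{equation}\label{eq:chain}
w_{i+1}=w_i+\gamma\,G_n(w_i),\qquad G_n(w)=\frac1n\sum_{j=1}^n\psi(x_j^\top w,\bar y_j)\,x_j .
\end{equation}
This is gradient descent on $-\frac1n\sum_j\int_0^{x_j^\top w}\psi(u,\bar y_j)\,du$. The function $\psi$ is odd in $u$ and $\psi(u,u^2)=0$. Hence $G_n(0)=G_n(\pm w^\star)=0$ on every prompt.

The limit $R=\infty$ gives $\phi(t)=t^2$, $\chi(u)=u^3$, and $\psi(u,y)=u(y-u^2)$. Then \eqref{eq:chain} is the chain of \cite{li}, namely gradient descent with step $\kappa/d$ on $\frac1{2n}\sum_j((x_j^\top\theta)^2-y_j)^2$.

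\textbf{Losses.} Let $\bar\theta_i=\theta_i$ for $i<T$. The final label $\bar\theta_T$ is the point of $\sqrt d\,\cS$ nearest to $\theta_T$, with ties resolved in favor of $\theta^\star$. At test time the model appends its own outputs to $Z_0$, and $\widehat\theta_m$ denotes the third block of the $m$-th output. The training loss and the inference loss at length $m$ are
\[
L^{\mathrm{CoT}}(W)=\frac12\E\sum_{i=0}^{T-1}\big\|f_W(Z_i)-(0_d,0,\bar\theta_{i+1},1)\big\|^2,\qquad
L_m(W)=\frac12\E\dist\big(\widehat\theta_m,\sqrt d\,\cS\big)^2 .
\]
Both expectations run over all prompts.

\textbf{Problem statement.} We want gradient flow on $L^{\mathrm{CoT}}$ to make $\sup_{m\ge T}L_m$ small, with $n$ and $T$ as small as possible.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\nabla G_n$ for the Jacobian of $G_n$, and $\mathbf e=w^\star/\|w^\star\|$. Positive constants $C,c$ may change between occurrences.

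\section{Theoretical Analysis}

We first give the weights that implement \eqref{eq:chain} and show that they are unstable for $R=\infty$. We then state the training guarantee for finite $R$, followed by the lower bounds.

\subsection{Error Amplification under Polynomial Activations}

Take $\phi_1=\chi$ and $\phi_2=\phi_3=\phi$. Let $(\lambda_h)=(-1,\frac14,-\frac14)$ and $(\lambda_h')=(0,1,-1)$. For $V,K\in\R^{d\times d}$, let $W(V,K)$ have the blocks
\begin{equation}\label{eq:weights}
W^{PV_h}_{31}=\frac{\gamma\sqrt d}{n}\lambda_hV,\qquad W^{KQ_h}_{13}=\frac n{\sqrt d}K,\qquad W^{KQ_h}_{24}=\frac nd\lambda'_h,
\end{equation}
and zeros elsewhere. For $R=\infty$, this is the same function of $(V,K)$ as the model of \cite{li}, from which we take the polarization by two heads.

\begin{lemma}\label{lem:construct}
For $R\in[1,\infty]$, we have $f_{W(V,K)}(Z_i)=\big(0_d,\,0,\,\theta_i+\gamma\sqrt d\,VG_n(Kw_i),\,1\big)$. In particular, $W(I,I)$ implements \eqref{eq:chain}. Under $W(vI,kI)$, the vectors $k\widehat\theta_i/\sqrt d$ follow \eqref{eq:chain} with step $\gamma vk$, started at $kw_0$.
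\end{lemma}

\begin{proposition}\label{prop:blow}
Let $R=\infty$ and use the warm start. There is $C=C(\kappa,\alpha_0)$ such that, if $d\ge C$, $n\ge Cd$, $v\ge\frac12$, and $\frac12\le k\le\frac{1+\alpha_0}{2\alpha_0}$, then
\[
L_m\big(W(vI,kI)\big)\ge e^{-Cd}\,4^{3^{m-1}}\qquad\text{for all }m\ge1 .
\]
\end{proposition}

The hypotheses of \cite[Theorem 3.4]{li} imply $T\ge\log d/\log(6/5)$, so $3^T\ge d^{6.02}$. For large $d$, it follows that $L_T\ge\exp(d^6)$ on a fixed neighborhood of $(v,k)=(1,1)$, which is the limit of training in their proof. The gap in that proof is the passage from a bound that holds with probability $1-d^{-10}$ to a bound in expectation. Adding examples does not close it.

\subsection{Learning Dynamics with Tempered Activations}

\begin{assumption}[Initialization]\label{ass:init}
Fix $\sigma\in(0,1/4)$. Gradient flow on $L^{\mathrm{CoT}}$ starts at $W(v_0I,k_0I)$, where $v_0\in[0,1/\sigma]$ and $k_0\in[1/\sqrt3+\sigma,1]$. It trains the shared matrices $V,K$ and all blocks not listed in \eqref{eq:weights}. The three scalars $W^{KQ_h}_{24}$ are frozen.
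\end{assumption}

This contains every initialization allowed in \cite{li}, where $v_0$ must also exceed a positive function of $k_0$. For a generated chain, let $J_i=\partial\widehat\theta_{i+1}/\partial\widehat\theta_i$ and $\rho_i^{(m)}=\prod_{j=i}^{m-1}\|J_j\|$. Then $\sum_i\rho_i^{(m)}$ is the amplification factor of \cite{li}, evaluated along this chain instead of maximized over inputs.

\begin{theorem}\label{thm:main}
Fix $\kappa\in(0,1/24]$, $\sigma\in(0,1/4)$, and either start. For every sufficiently large constant $R<\infty$, there are $C,c>0$ with the following property. Let
\[
d\ge C,\qquad n\ge Cd,\qquad C\log d\le T\le d .
\]
Under Assumption \ref{ass:init}, at every training time $t\ge CT$:
\begin{enumerate}
\item[(i)] The weights equal $W(vI,kI)$ with $|v-1|+|k-1|\le e^{-cT}$.
\item[(ii)] The inference loss satisfies $\sup_{m\ge T}L_m\le e^{-cT}$.
\item[(iii)] With probability at least $1-e^{-cT}$ over the test prompt, $\|J_i\|\le1-\kappa$ for all $i\ge T$, and $\sum_{i=1}^{m-1}\rho_i^{(m)}\le1/\kappa$ for all $m\ge CT$.
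\end{enumerate}
In particular, for every $\epsilon\in[e^{-cd},1)$, a chain length and a training time of order $\log(d/\epsilon)$ give $\sup_{m\ge T}L_m\le\epsilon$.
\end{theorem}

The proof has three parts. First, tempering makes $\nabla G_n$ concentrate uniformly at $n=O(d)$. The square-root tail of $\phi$ also makes the update bounded and, far from the origin, directed inward. This controls rare prompts at all lengths. Second, we show that the chain finds $\pm w^\star$ in $O(\log d)$ steps along a path of bounded expected length. Third, we analyze the training flow. It is ill-conditioned, since its curvature has order $T$ in one direction and order one in the other. Telescoping sums along the chain give an invariant rectangle, on which a gradient inequality yields convergence in time $O(T)$.

The orders of $n$ and $T$ cannot be improved, the latter within a class that contains our trained model.

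\begin{proposition}\label{prop:lower}
Use the cold start.
\begin{enumerate}
\item[(i)] Every estimator based on $(X,y,\theta_0)$ has inference loss at least $(d-n-1)/2$.
\item[(ii)] Let $n\ge d$ and let $M$ be a fixed integer. Suppose that $\widehat\theta_i=\sqrt d\,w_i$, where
\[
w_{i+1}=w_i+\frac1n\sum_{h=1}^MV_hX\phi_h(X^\top K_hw_i+b_h\bar y),
\]
and $\|V_h\|,\|K_h\|,|b_h|,|\phi_h(0)|,\mathrm{Lip}(\phi_h)\le M$. Then there is $c=c(M)>0$ such that $L_m\ge(1-o(1))d/2$ for all $m\le c\log d$, as $d\to\infty$.
\end{enumerate}
\end{proposition}

\textbf{Comparison with prior work.} The table compares our theorem with the statement in \cite{li}. For the warm start, Remark \ref{rem:rate} also gives an explicit exponent.

\begin{center}
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 3.4]{li}, as stated & Theorem \ref{thm:main}\\
\midrule
Examples & $\Theta(d^2\log^5d)$ & any $n\ge Cd$\\
Start of the chain & $\alpha_0\theta^\star$ & independent of $\theta^\star$, or $\alpha_0\theta^\star$\\
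Inference lengths & $m=T$ & all $m\ge T$\\
Loss $\epsilon$ & $1/\mathrm{poly}(d)$ & any $\epsilon\ge e^{-cd}$\\
Training time & $O(\log(d/\epsilon))$ & $O(\log(d/\epsilon))$\\
Activations and training chains & $R=\infty$ & constant $R$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

\textbf{Theory of multi-step reasoning.} Training on gradient descent traces was analyzed for linear regression in \cite{huang}. Our reduction to two weight blocks follows \cite{huang,li}. Also for linear regression, Cai and Cao \cite{cai} show that a second training stage produces heavy-ball acceleration, and Takanami and Pehlevan \cite{takanami} describe when longer chains help or hurt. Zhang et al.\ \cite{zhang} relate error accumulation to stability in an abstract learning model. Oko et al.\ \cite{oko} study in-context prediction of single-index labels without a chain of thought. For quadratic weight prediction, we know of no training guarantee other than \cite{li}.

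\textbf{Phase retrieval.} Each prompt is a phase retrieval instance. Truncation is an established way to reach $n=O(d)$ \cite{candes,licaiwei}, and $\phi$ is a rescaled member of Barron's family of robust losses \cite{barron}. Chen et al.\ \cite{chen} analyze randomly initialized gradient descent with $d\,\mathrm{polylog}\,d$ samples. Closest to our Lemma \ref{lem:chain}, Kova\v{c}evi\'c et al.\ \cite{kovacevic} prove that gradient descent with a truncated link and a small start succeeds with $O(d)$ samples in $O(\log d)$ steps, building on \cite{stoger}. These orders are thus already known for the inner problem. Training a transformer requires in addition an update that three heads compute exactly, a bound on the expected path length, and moment bounds uniform in time.

\textbf{Proof techniques.} We split iterates into signal and orthogonal parts as in \cite{chen}. We bound the escape time by comparing two trajectories, an idea of Jin et al.\ \cite{jin}. The coupling behind Proposition \ref{prop:lower}(ii) is related to the random-sign sequences of \cite{chen}. Lower bounds for a constant number of first-order steps appear in \cite{celentano}.

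\section{Conclusion}

A three-head transformer with tempered activations learns to solve quadratic weight prediction from $O(d)$ examples and an uninformative start, and it stays accurate at all lengths. As in \cite{li}, the analysis uses the population loss, shared weights, and an isotropic initialization. Random initial weights and finite training sets remain open, and we have not optimized the constants.

\appendix
\section{Complete Proofs}

The proofs follow the order of the statements.
\begin{itemize}
\item \textbf{Appendix \ref{app:poly}} proves Lemma \ref{lem:construct} and Proposition \ref{prop:blow}.
\item \textbf{Appendix \ref{app:main}} proves Theorem \ref{thm:main}. It treats the update, the chain, the training gradient, and the flow in turn.
\item \textbf{Appendix \ref{app:lower}} proves Proposition \ref{prop:lower}.
\end{itemize}

\paragraph{Standard facts.} We use the following from \cite{vershynin}.
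\begin{itemize}
\item For $n\ge d$, with probability at least $1-2e^{-t^2/2}$, all singular values of $X$ are within $\sqrt d+t$ of $\sqrt n$.
\item (Bernstein.) An average of $n$ i.i.d.\ variables with sub-exponential norm at most $\Lambda$ is within $\epsilon$ of its mean with probability at least $1-2e^{-c(\epsilon/\Lambda)n}$, where $c(\cdot)>0$.
\item The unit sphere has a $\frac14$-net $\mathcal N$ of size at most $9^d$, and $\|A\|\le2\max_{z\in\mathcal N}|z^\top Az|$ for symmetric $A$. For $\epsilon\le1$, the ball of radius $2$ has an $\epsilon$-net of size at most $(5/\epsilon)^d$.
\end{itemize}

\subsection{Proofs of Lemma \ref{lem:construct} and Proposition \ref{prop:blow}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:construct}]
In head $h$, example $j$ has score $x_j^\top Kw_i+\lambda_h'\bar y_j$. Its value is $\gamma\sqrt d\,\lambda_hVx_j/n$ in the third block and zero elsewhere. Reasoning tokens have value zero. The formula follows from $\sum_h\lambda_h\phi_h(u+\lambda_h'y)=\psi(u,y)$. For the last claim, multiply the update $w\mapsto w+\gamma vG_n(kw)$ by $k$.
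\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blow}]
Put $w_i=k\widehat\theta_i/\sqrt d$. This chain has step $\gamma vk\ge\gamma/4$ and starts at $\alpha w^\star$, where $\alpha=k\alpha_0\in[\frac{\alpha_0}2,\frac{1+\alpha_0}2]$. Consider the event
\[
\tfrac1nXX^\top\succeq\tfrac12I,\qquad \tfrac1n\textstyle\sum_j(x_j^\top\mathbf e)^4\le12,\qquad \|w^\star\|\ge M_0,
\]
where $M_0=M_0(\kappa,\alpha_0)$ is large. The first two conditions hold with probability at least $\frac12$, by the singular value bound and Markov's inequality. The third is independent of them, and it holds when every coordinate of $\theta^\star$ exceeds $M_0$. So the event has probability at least $e^{-Cd}$.

On this event, $\frac1n\sum_j(x_j^\top w)^4\ge\|w\|^4/4$ for all $w$. Hence $\mathbf e^\top G_n(w_0)\ge\alpha(1-\alpha^2)\|w^\star\|^3/4$. Let $c_0^2=\gamma/80$. For large $M_0$ we obtain $\|w_1\|\ge4(1+k)\|w^\star\|$ and $c_0\|w_1\|\ge2$.

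If $\|w\|\ge4\|w^\star\|$ and $u_j=x_j^\top w$, then
\[
-w^\top G_n(w)=\frac1n\sum_j(u_j^4-u_j^2\bar y_j)\ge\frac1{2n}\sum_j(u_j^4-\bar y_j^2)\ge\frac{\|w\|^4}8-6\|w^\star\|^4\ge\frac{\|w\|^4}{10}.
\]
By induction, $\|w_{i+1}\|\ge2c_0^2\|w_i\|^3-\|w_i\|\ge c_0^2\|w_i\|^3\ge\|w_i\|$ for $i\ge1$. Thus $c_0\|w_m\|\ge2^{3^{m-1}}$. Since $\|\widehat\theta_m-\theta^\star\|\ge\sqrt d\,\|w_m\|/(2k)$, the claim follows.
\end{proof}

\subsection{Proof for the Tempered Case}\label{app:main}

We use an accuracy parameter $\delta\le10^{-7}$. In this subsection, $C$, $c$, and $O(\cdot)$ depend only on $(\kappa,\sigma,\alpha_0)$, and \emph{not} on $\delta$ or $R$. Constants $\Lambda$ depend only on $R$. Constants $C_R,c_R$ may depend on all of these parameters. We choose $\delta$ small, then $R$ large, and then $n/d$, $T/\log d$, and $d$ large.

\subsubsection{Estimates on the Update}

\begin{lemma}\label{lem:psi}
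For $u\in\R$ and $y\ge0$:
\begin{enumerate}
\item[(a)] $|\partial_u\psi|+|\partial_u^2\psi|\le\Lambda$ and $|\psi|\le\Lambda(1+y)$;
\item[(b)] $u\,\psi(u,y)\le\Lambda(1+y)^2-|u|/4$;
\item[(c)] $|\partial_u\psi(u,y)-(y-3u^2)|\le CR^{-2}(1+|u|+y)^7$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi'(t)=2t(1+t^2/R^2)^{-3/4}$. So $|\phi'(t)|\le\Lambda(1+|t|)^{-1/2}$ and $|\phi''(t)|\le\Lambda(1+|t|)^{-3/2}$. Since $1+|u\pm u^2|\ge(1+u^2)/2$, the chain rule shows that $\chi'$ and $\chi''$ are bounded. Write $\chi(u)=\frac14[\phi(u^2+u)-\phi(u^2-u)]$. The mean value theorem gives $\chi(u)\to\pm R^{3/2}$ as $u\to\pm\infty$. Hence $\chi$ is bounded and $u\chi(u)\ge|u|/2-\Lambda$. Also $|\Phi(u,y)|\le\frac y2\sup_{|t-u|\le y}|\phi'(t)|$. This proves (a).

If $|u|<2y$, the last bound gives $|u\Phi|\le\Lambda y^2$. Otherwise it gives $|u\Phi|\le\Lambda y|u|^{1/2}\le|u|/4+\Lambda^2y^2$. This proves (b).

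For (c), use $|\phi'(t)-2t|\le\frac32|t|^3/R^2$ in
\[
4\,\partial_u\psi=\phi'(u+y)-\phi'(u-y)-(1+2u)\phi'(u+u^2)+(1-2u)\phi'(u-u^2).\qedhere
\]
\end{proof}

We compare $G_n$ with the field
\[
G(w)=(1-3\|w\|^2)w+2(\mathbf e^\top w)\mathbf e,\qquad \nabla G(w)=(1-3\|w\|^2)I-6ww^\top+2\mathbf e\mathbf e^\top .
\]
On the ball of radius $r$ about the origin, $\nabla G$ is $18r$-Lipschitz. Define the event
\[
\cE=\Big\{\big|\|w^\star\|^2-1\big|\le\delta/50,\quad\sup_{\|w\|\le2}\|\nabla G_n(w)-\nabla G(w)\|\le\delta\Big\}.
\]
Both fields vanish at $0$. So on $\cE$ we have $\|G_n(w)-G(w)\|\le\delta\|w\|$ for $\|w\|\le2$.

\begin{lemma}\label{lem:event}
If $R$ is large in terms of $\delta$, $n\ge C_Rd$, and $d\ge C_R$, then $\Pr(\cE^c)\le e^{-c_Rd}$.
\end{lemma}

\begin{proof}
The condition on $\|w^\star\|$ fails with probability at most $2e^{-c_Rd}$. Condition on a $w^\star$ that satisfies it. For $z\in\mathcal N$, put
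\[
f_z(w)=z^\top\nabla G_n(w)z=\frac1n\sum_j\partial_u\psi(x_j^\top w,\bar y_j)(x_j^\top z)^2 .
\]
Gaussian moments give
\[
\E\big[(\bar y_1-3(x_1^\top w)^2)x_1x_1^\top\big]=(\|w^\star\|^2-3\|w\|^2)I+2w^\star w^{\star\top}-6ww^\top .
\]
By Lemma \ref{lem:psi}(c), for $\|w\|\le2$ we get $|\E f_z(w)-z^\top\nabla G(w)z|\le3\delta/50+CR^{-2}\le\delta/8$.

Choose $M$ such that $2\Lambda\E[g^2\mathbf 1\{g^2>M\}]\le\delta/16$ for $g\sim\mathcal N(0,1)$. Choose $\epsilon$ such that $(2\Lambda M+36)\epsilon\le\delta/8$, and take an $\epsilon$-net of the ball of radius $2$. Apply Bernstein's inequality and a union bound over the two nets. For $n\ge C_Rd$, with probability at least $1-e^{-c_Rn}$, we have $\|X\|\le2\sqrt n$ and
\[
|f_z(w')-\E f_z(w')|\le\frac\delta8,\qquad \frac{2\Lambda}n\sum_j(x_j^\top z)^2\mathbf 1\{(x_j^\top z)^2>M\}\le\frac\delta8
\]
for all $z\in\mathcal N$ and all net points $w'$. If $\|w-w'\|\le\epsilon$, split the sum according to whether $(x_j^\top z)^2\le M$. Lemma \ref{lem:psi}(a) gives
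\[
|f_z(w)-f_z(w')|\le\frac{\Lambda M}n\sum_j|x_j^\top(w-w')|+\frac\delta8\le2\Lambda M\epsilon+\frac\delta8 .
\]
Also $\|\nabla G(w)-\nabla G(w')\|\le36\epsilon$. Together, $|f_z(w)-z^\top\nabla G(w)z|\le\delta/2$ for all $\|w\|\le2$ and $z\in\mathcal N$.
\end{proof}

The next lemma controls the prompts outside $\cE$, uniformly in the length of the chain.

\begin{lemma}\label{lem:moments}
Under the conditions of Lemma \ref{lem:event}, there is a function $\Xi\ge1$ of $(X,\theta^\star)$ with $\E[\Xi^4\mathbf 1_{\cE^c}]\le e^{-c_Rd}$ that bounds $\|w^\star\|$, $\sup_w\|G_n(w)\|$, and $\sup_w\|\nabla G_n(w)\|$. It also bounds $\sup_i\|w_i\|$ for every chain \eqref{eq:chain} with step in $(0,1]$ and $\|w_0\|\le2+\|w^\star\|$.
\end{lemma}

\begin{proof}
Let $Y=\frac1n\sum_j(1+\bar y_j)^2$, $N^2=\frac1n\sum_j\|x_j\|^2$, and $\nu=\min_{\|z\|=1}\frac1n\sum_j|x_j^\top z|$. By Lemma \ref{lem:psi},
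\[
\|\nabla G_n\|\le\Lambda N^2,\qquad\|G_n\|\le B:=\Lambda N\sqrt Y,\qquad w^\top G_n(w)\le\Lambda Y-\nu\|w\|/4 .
\]
For a step $\gamma'\le1$, this gives $\|w_{i+1}\|^2\le\|w_i\|^2+\gamma'(2\Lambda Y+B^2-\nu\|w_i\|/2)$. So the norm cannot increase while it exceeds $(4\Lambda Y+2B^2)/\nu$, and no step increases it by more than $B$. We may therefore take
\[
\Xi=2+\|w^\star\|+\Lambda N^2+B+(4\Lambda Y+2B^2)/\nu .
\]

By Jensen's inequality, every fixed moment of $Y$, $N$, and $\|w^\star\|$ is at most polynomial in $d$, uniformly in $n$. For $1/\nu$, take $\lfloor n/2d\rfloor\ge n/4d$ disjoint $d\times2d$ submatrices $X_\ell$ of $X$, with least singular values $s_\ell$. Since $\|X_\ell^\top z\|_1\ge s_\ell$ for unit $z$, the number $4d\nu$ is at least the average of the $s_\ell$. Jensen's inequality gives $\E\nu^{-p}\le(4d)^p\,\E s_1^{-p}$. Moreover, $s_1^{-2}\le\operatorname{tr}[(X_1X_1^\top)^{-1}]$, and each diagonal entry of this inverse is the reciprocal of a chi-squared variable with $d+1$ degrees of freedom. So $\E\nu^{-p}$ is at most polynomial in $d$ for fixed $p$ and large $d$. The same then holds for $\E\Xi^8$. Cauchy--Schwarz and Lemma \ref{lem:event} finish the proof.
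\end{proof}

\subsubsection{Convergence of the Chain}

We allow a range of steps and starts, so that the lemma also applies to the trained model.

\begin{lemma}\label{lem:chain}
Fix $(X,\theta^\star)\in\cE$, and run \eqref{eq:chain} with any step $\gamma\in[\kappa,1/11]$. Let $w_0$ be uniform on a sphere about the origin of radius $r_0\in[\frac12d^{-1/2},2d^{-1/2}]$, or let $w_0=\alpha w^\star$ with $\alpha\in[d^{-1/2},1]$. Then the chain stays in $\cB=\{\|w\|^2\le1+\delta/3\}$. There are a time $\tau$ and a point $w^\infty\in\{\pm w^\star\}$, equal to $w^\star$ in the second case, such that:
\begin{enumerate}
\item[(a)] $\Pr(\tau>C\log d+j)\le Ce^{-cj}$ for all $j\ge0$;
\item[(b)] for $i\ge\tau$, we have $\|w_i-w^\infty\|\le0.03(1-\gamma)^{i-\tau}$ and $\|I+\gamma\nabla G_n(w_i)\|\le1-\gamma$;
\item[(c)] $\E\sum_{i\ge0}\|G_n(w_i)\|\le C$.
\end{enumerate}
The probability and the expectation are over $w_0$.
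\end{lemma}

\begin{proof}
Write an iterate as $w=\alpha\mathbf e+\beta$ with $\beta\perp\mathbf e$, and put $r=\|w\|$. A superscript $+$ denotes the next iterate. For $w\in\cB$,
\begin{equation}\label{eq:split}
w^+=\lambda\alpha\mathbf e+(\lambda-2\gamma)\beta+\gamma\xi,\qquad\lambda=1+3\gamma(1-r^2),\qquad\|\xi\|\le\delta r .
\end{equation}
Here $0.81\le\lambda-2\gamma$ and $\lambda\le14/11$.

\textbf{(1) The norm.} By \eqref{eq:split},
\[
r\big(1+\gamma(1-\delta-3r^2)\big)\le r^+\le r\big(1+\gamma(3+\delta-3r^2)\big).
\]
The right side increases in $r$ on $[0,\sqrt{1+\delta/3}]$ and fixes the right endpoint. So $\cB$ is invariant. The left side is at least $r$ for $r\le\frac12$, and at least $0.4$ otherwise. Hence $\|w_i\|\ge\frac12d^{-1/2}$ for all $i$. Note also that $\|G_n(w)\|\le4r$ on $\cB$.

\textbf{(2) Leaving the wedge.} Put $\omega=10^{-3}$. Let $\tau_0$ be the first time at which $|\alpha|>\omega r$. In the second case $\tau_0=0$, so consider the random start.

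While $|\alpha|\le\omega r$, we have $r^+\le r(1+\gamma(1.05-3r^2))$. This bound increases in $r$ on $[0,0.6]$ and is below $0.6$ at $r=0.6$. Therefore
\begin{equation}\label{eq:wedge}
\|w_i\|\le\min\{0.6,\ r_0(1+1.05\gamma)^i\}\qquad\text{for }i\le\tau_0 .
\end{equation}
Let $i_1$ be the largest integer with $r_0(1+1.05\gamma)^{i_1}\le0.1$. Then $i_1\le C\log d$ and $(1+1.05\gamma)^{i_1}\ge\sqrt d/25$.

Condition on the direction of the $\beta$-part of $w_0$. The start is then determined by $\mathbf e^\top w_0$, whose density is at most $\sqrt d/r_0\le2d$. Fix $i\ge i_1$, and take two such starts that both have $\tau_0>i$. Write the difference of the two chains at time $j$ as $\Delta_j^\alpha\mathbf e+\Delta_j^\beta$ with $\Delta_j^\beta\perp\mathbf e$. The function $\sqrt{r_0^2-\alpha^2}$ is $1$-Lipschitz for $|\alpha|\le\omega r_0$, so $\|\Delta_0^\beta\|\le|\Delta_0^\alpha|$.

At a time $j<i$, the difference is multiplied by the average of $I+\gamma\nabla G_n$ over the segment between the two iterates. On this segment $r\le0.6$ and $|\alpha|\le0.6\omega$, so $6\|ww^\top-\beta\beta^\top\|\le12|\alpha|r\le5\omega$. Let a bar denote the average over the segment. The multiplier is then within $0.01\gamma$ of the block diagonal matrix that acts as $\bar\lambda$ on $\mathbf e$ and as
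\[
(\bar\lambda-2\gamma)I-6\gamma\overline{\beta\beta^\top}\qquad\text{on }\mathbf e^\perp .
\]
The latter block is positive semidefinite, with norm at most $\bar\lambda-2\gamma$. Thus $\|\Delta_j^\beta\|\le|\Delta_j^\alpha|$ implies
\[
|\Delta_{j+1}^\alpha|\ge(\bar\lambda-0.02\gamma)|\Delta_j^\alpha|\ge\|\Delta_{j+1}^\beta\| .
\]
The factor $\bar\lambda-0.02\gamma$ is always at least $1+\gamma$. For $j<i_1$ we have $r\le0.1$, so the factor is at least $1+2.95\gamma\ge(1+1.05\gamma)^2$. Since $|\Delta_i^\alpha|\le1$, we get $|\Delta_0^\alpha|\le625\,d^{-1}(1+\gamma)^{-(i-i_1)}$.

This bounds the diameter of the set of values $\mathbf e^\top w_0$ for which $\tau_0>i$. Hence
\[
\Pr(\tau_0>i)\le1250(1+\gamma)^{-(i-i_1)} .
\]
Using \eqref{eq:wedge} for $i\le i_1$ and this tail for $i>i_1$, we obtain $\E\sum_{i<\tau_0}\|w_i\|\le C$.

\textbf{(3) Alignment and growth.} Let $\varrho=\|\beta\|/|\alpha|$. At time $\tau_0$ we have $\varrho\le1/\omega$. Whenever this inequality holds, $\delta r\le\omega|\alpha|$. By \eqref{eq:split}, $\alpha$ then keeps its sign, and
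\[
|\alpha^+|\ge(\lambda-\gamma\omega)|\alpha|,\qquad
\varrho^+\le\frac{(\lambda-2\gamma)\varrho+\gamma\omega}{\lambda-\gamma\omega}\le(1-\gamma)\varrho+2\gamma\omega .
\]
So $\varrho\le1/\omega$ persists, and $\varrho\le0.01$ at all times after $\tau_0+C$. At these times, $|\alpha|\le0.99$ implies $r^2\le0.9802$ and thus $|\alpha^+|\ge(1+0.05\gamma)|\alpha|$. Let $\tau$ be the first of these times with $|\alpha|>0.99$. By part (1), $\tau\le\tau_0+C\log d$, which proves (a). The geometric growth gives $\sum_{\tau_0\le i<\tau}\|w_i\|\le C$. Finally, $\|w_\tau-w^\infty\|\le0.03$ for $w^\infty=\operatorname{sign}(\mathbf e^\top w_\tau)\,w^\star$.

\textbf{(4) Contraction.} We have $\nabla G(\pm\mathbf e)=-2I-4\mathbf e\mathbf e^\top$. The ball of radius $0.03$ about $w^\infty$ lies within $0.04$ of $\mathbf e$ or of $-\mathbf e$. As $18\cdot1.04\cdot0.04+\delta<1$, we get $-7I\preceq\nabla G_n\preceq-I$ on this ball. Hence $\|I+\gamma\nabla G_n\|\le1-\gamma$ there. Since $G_n(w^\infty)=0$, this proves (b) and gives $\sum_{i\ge\tau}\|G_n(w_i)\|\le C$. Adding the three stages proves (c).
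\end{proof}

Distinguishing $\tau\le m/2$ from $\tau>m/2$ on $\cE$, and using Lemma \ref{lem:moments} on $\cE^c$, we obtain for these chains
\begin{equation}\label{eq:error}
\E\dist(w_m,\cS)^2\le d^Ce^{-cm}+e^{-c_Rd}\qquad\text{for all }m\ge0 .
\end{equation}

\subsubsection{Gradient Computation}

From now on $\gamma=2\kappa\le1/12$, and $(w_i)$ is the ground-truth chain. For sequences of $T$ random vectors, define $\ip{A}{B}=\E\sum_{i<T}A_i^\top B_i$, with norm $\|A\|$. Put
\[
P(k)=\big(G_n(kw_i)\big)_{i<T},\qquad\Gamma=P(1).
\]
Let $\zeta$ be zero except for $\zeta_{T-1}=(\bar\theta_T-\theta_T)/(\gamma\sqrt d)$. By \eqref{eq:error} and the range of $T$,
\begin{equation}\label{eq:zeta}
\|\zeta\|\le e^{-c_RT}.
\end{equation}

\begin{lemma}\label{lem:reduce}
The flow stays of the form $W(vI,kI)$, and $(\dot v,\dot k)=-\gamma^2\nabla F(v,k)$ for
\[
F(v,k)=\tfrac12\|vP(k)-\Gamma-\zeta\|^2 .
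\]
\end{lemma}

\begin{proof}
The activations have bounded first and second derivatives, and the inputs $Z_i$ have all moments. So $L^{\mathrm{CoT}}$ is twice continuously differentiable and the flow is unique. It suffices to compute the gradient at $W(vI,kI)$.

At this point the residual lies in the third block, and the query lies in the last two blocks. Reasoning tokens have score zero and value zero, and $\phi_h(0)=0$. Hence the gradient in $W^{PV_h}$ is supported on blocks $31$ and $32$. The gradient in $W^{KQ_h}$ is supported on blocks $13$, $14$, $23$, and $24$.

For orthogonal $O$, the law of the training sequences is invariant under $\operatorname{diag}(O,1,O,1)$. Conjugating the weights by this matrix therefore preserves the loss. It also fixes $W(vI,kI)$, so it fixes the gradient. Taking $O=-I$ shows that blocks $32$, $14$, and $23$ vanish. Taking all $O$ shows that the gradients in $V$ and $K$ are multiples of $I$. By Lemma \ref{lem:construct}, $L^{\mathrm{CoT}}(W(vI,kI))=d\gamma^2F(v,k)$. Taking traces shows that the multiples are $\gamma^2\partial_vF$ and $\gamma^2\partial_kF$.
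\end{proof}

For $k\in[1/\sqrt3,\sqrt3]$, use the variable $s=1-k^2$, and define
\[
H(s)=P(k)/k,\qquad\widetilde Q(s)=\int_0^1H'(us)\,du,\qquad\text{so that}\qquad H=\Gamma+s\widetilde Q .
\]
We compare $H'$ and $\widetilde Q$ with the sequence $Q_i=3\|w_i\|^2w_i\mathbf 1_\cE$. Put $a=\|\Gamma\|$, $b=\ip\Gamma Q$, and $q=\|Q\|$.

\begin{lemma}\label{lem:gram}
We have $c\le a^2\le C$, $a^2/4\le b\le C$, and $cT\le q^2\le CT$. For $A,B\in\{H'(s),\widetilde Q(s)\}$,
\begin{equation}\label{eq:gram}
\ip\Gamma A=b+O(\delta),\qquad\ip AB=(1+O(\delta))q^2 .
\end{equation}
Moreover, for all real $t_1,t_2$,
\begin{equation}\label{eq:coercive}
\|t_1\Gamma+t_2\widetilde Q\|^2\ge\tfrac12(t_1^2a^2+t_2^2q^2).
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives
\[
H'(s)_i=\frac{G_n(kw_i)-\nabla G_n(kw_i)\,kw_i}{2k^3}.
\]
By Lemma \ref{lem:moments}, the event $\cE^c$ contributes at most $CTe^{-c_Rd}\le\delta^2$ to each inner product below. On $\cE$, both $\|\Gamma_i\|$ and $\|Q_i\|$ are at most $5$. Lemma \ref{lem:chain}(c) gives
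\begin{equation}\label{eq:length}
\E\,\mathbf 1_\cE\sum_{i<T}\|\Gamma_i\|\le C .
\end{equation}
So $a^2,|b|\le C$ and $q^2\le CT$. With probability at least $\frac12$, the event $\cE$ holds and $\tau\le T/2$. Then $\|w_i\|\ge0.9$ for $i\ge T/2$, which gives $q^2\ge cT$.

Since $G(w)-\nabla G(w)w=6\|w\|^2w$ and $\|kw_i\|\le2$ on $\cE$, we have $\|H'(s)_i-Q_i\|\le\delta\|w_i\|/k^2\le4\delta$ on $\cE$. The same bound holds for $\widetilde Q$. Together with \eqref{eq:length} and $q^2\ge cT$, this proves \eqref{eq:gram}.

For the lower bounds on $a$ and $b$, we sum increments along the chain. Set $\alpha_0=0$ for the cold start, and put $D=\frac34(1-\alpha_0^2)^2$. The field $G$ is the gradient of
\[
U(w)=\tfrac12\|w\|^2+(\mathbf e^\top w)^2-\tfrac34\|w\|^4 .
\]
By \eqref{eq:error}, $\E\,\mathbf 1_\cE[U(w_T)-U(w_0)]=D+O(\delta)$. On $\cB$ we have $-(8+3\delta)I\preceq\nabla G\preceq3I$. On $\cE$ we have $G(w_i)^\top\Gamma_i=\|\Gamma_i\|^2+O(\delta\|\Gamma_i\|)$. Apply Taylor's theorem to each step $w_{i+1}=w_i+\gamma\Gamma_i$, sum, and use \eqref{eq:length}:
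\[
(1-4\gamma)\gamma a^2-O(\delta)\le D\le(1+\tfrac32\gamma)\gamma a^2+O(\delta).
\]
The right inequality gives $a^2\ge c$. The left one gives $D\ge\frac23\gamma a^2-O(\delta)$.

Now apply the same argument to $\frac34\|w\|^4$. On $\cE$, its gradient at $w_i$ is $Q_i$, and its Hessian on $\cB$ is at most $(9+3\delta)I$. Its expected total increment is $\frac34(1-\alpha_0^4)+O(\delta)\ge D-O(\delta)$. Hence
\[
\gamma b\ge D-\tfrac92\gamma^2a^2-O(\delta)\ge\big(\tfrac23-\tfrac38\big)\gamma a^2-O(\delta)\ge\gamma a^2/4 .
\]
Finally, for large $T$ we have $|\ip\Gamma{\widetilde Q}|\le aq/4$ and $\|\widetilde Q\|^2\ge\frac34q^2$. These imply \eqref{eq:coercive}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{(1) An invariant rectangle.} Define $k_\pm>0$ and $v_+$ by
\[
3k_-^2=1+\min\Big\{\sigma,\frac{a^2}{2b}\Big\},\qquad k_+^2=1+\frac{a^2}{2b},\qquad v_+=\max\Big\{12,\frac1\sigma\Big\}.
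\]
By Lemma \ref{lem:gram}, $3k_-^2\ge1+c$ and $1+c\le k_+^2\le3$. The rectangle $\mathcal R=[0,v_+]\times[k_-,k_+]$ contains $(v_0,k_0)$. We have $P=kH$ and $P'=H-2k^2H'$, where the primes refer to $k$ and $s$ respectively. On $\mathcal R$, \eqref{eq:gram} gives
\begin{align}
\ip\Gamma H&=a^2+sb+O(\delta)\ge a^2/3,\label{eq:GH}\\
\ip\Gamma{P'}&=a^2+(1-3k^2)b+O(\delta),\notag\\
\ip P{P'}&=k\big[(1-k^2)(1-3k^2)+O(\delta)\big]q^2 .\notag
\end{align}
The last line uses $T\ge1/\delta$. The direction of the flow is given by
\[
-\partial_vF=\ip{\Gamma+\zeta}P-v\|P\|^2,\qquad-\partial_kF=v\big(\ip{\Gamma+\zeta}{P'}-v\ip P{P'}\big).
\]
The inner products with $\zeta$ are at most $C\sqrt T\|\zeta\|\le\delta$ in absolute value. We check the four sides.
\begin{itemize}
\item At $v=0$, \eqref{eq:GH} gives $\ip\Gamma P\ge a^2/6$. So $\dot v>0$.
\item At $v=v_+$, Cauchy--Schwarz gives $v\|P\|^2\ge v\ip\Gamma P^2/a^2\ge2\ip\Gamma P$. So $\dot v<0$.
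\item At $k=k_-$, we have $\ip\Gamma{P'}\ge a^2/3$ and $\ip P{P'}<0$. So $\dot k\ge0$.
\item At $k=k_+$, we have $\ip\Gamma{P'}\le-a^2/3$ and $\ip P{P'}>0$. So $\dot k\le0$.
\end{itemize}
The field is locally Lipschitz and never points outward. Hence the flow exists for all times and stays in $\mathcal R$.

\textbf{(2) A gradient inequality.} Put $p=vk$, and define
\[
r=pH-\Gamma=(p-1)\Gamma+ps\widetilde Q=(p-1)H+s\widetilde Q,\qquad F_0=\tfrac12\|r\|^2 .
\]
Thus $F_0$ is $F$ with $\zeta$ removed. We claim that on $\mathcal R$,
\begin{equation}\label{eq:PL}
\|\nabla F_0\|^2\ge c\,h(F_0),\qquad h(x)=\min\big\{x,\ (x-a^2/2)^2+T^{-2}\big\}.
\end{equation}
Let $g_1=\ip rH$ and $g_2=\ip r{H'}$. Then $\partial_vF_0=kg_1$ and $\partial_kF_0=vg_1-2kpg_2$. So
\begin{equation}\label{eq:g}
|g_1|+p|g_2|\le C\|\nabla F_0\| .
\end{equation}
The last expression for $r$ gives $\|r\|^2=(p-1)g_1+sg_2+s\ip r{\widetilde Q-H'}$. Insert the middle expression into the final term and use \eqref{eq:gram}. This yields
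\begin{equation}\label{eq:r}
\|r\|^2\le|p-1||g_1|+|s||g_2|+C\delta\big(|s||p-1|+ps^2q^2\big).
\end{equation}

\emph{Case $p\ge\frac12$.} By \eqref{eq:coercive}, $|p-1|+|s|q\le C\|r\|$. Then \eqref{eq:g} and \eqref{eq:r} give $\|r\|^2\le C\|r\|\|\nabla F_0\|+C\delta\|r\|^2$. For small $\delta$, we obtain $\|\nabla F_0\|^2\ge cF_0$.

\emph{Case $p<\frac12$.} By \eqref{eq:coercive}, $\|r\|^2\ge a^2/8$ and $\|H\|^2\ge s^2q^2/2$. Also
\begin{equation}\label{eq:p}
p\|H\|^2=g_1+\ip\Gamma H,
\end{equation}
so $ps^2q^2\le2|g_1|+C$. Since $|s|\le2$, \eqref{eq:r} gives $a^2/8\le|g_1|+2|g_2|+C\delta(1+|g_1|)$. For small $\delta$, it follows that $|g_1|+|g_2|\ge a^2/20$.

If $|g_1|\ge a^2/40$, then $\|\nabla F_0\|\ge c$. Otherwise $|g_2|\ge a^2/40$, so $\|\nabla F_0\|\ge cp$. In this second situation, \eqref{eq:GH} and \eqref{eq:p} give $p\|H\|^2\ge a^2/4$, and hence $p\ge c/T$. In both situations $\|\nabla F_0\|\ge c(p+1/T)$. Moreover,
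\[
|F_0-a^2/2|=\tfrac p2\big|g_1-\ip\Gamma H\big|\le|g_1|+Cp\le C\|\nabla F_0\| .
\]
This proves \eqref{eq:PL}.

\textbf{(3) The training time.} On $\mathcal R$ we have $\|\nabla F-\nabla F_0\|^2\le CT\|\zeta\|^2$. Along the flow,
\[
\frac{dF_0}{dt}=-\gamma^2\nabla F_0^\top\nabla F\le-\frac{\gamma^2}2\big(\|\nabla F_0\|^2-CT\|\zeta\|^2\big).
\]
Take any $\epsilon>0$ with $C_1T\|\zeta\|^2\le\epsilon\le T^{-2}$, where $C_1$ is a large constant. If $F_0\ge\epsilon$, then $h(F_0)\ge\epsilon$, and \eqref{eq:PL} gives $dF_0/dt\le-c\,h(F_0)$. Initially $F_0\le CT$. So $F_0$ reaches $[0,\epsilon]$, and stays there, within time
\[
C\int_\epsilon^{CT}\frac{dx}{h(x)}\le C\int_\epsilon^{CT}\frac{dx}x+C\int_{-\infty}^{\infty}\frac{dx}{x^2+T^{-2}}\le C\Big(T+\log\frac1\epsilon\Big).
\]
From then on, \eqref{eq:coercive} gives $(p-1)^2+p^2s^2\le C\epsilon$, and therefore
\begin{equation}\label{eq:close}
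|v-1|+|k-1|\le C\sqrt\epsilon .
\end{equation}
We may take $\epsilon=e^{-c_RT}$ with the constant of \eqref{eq:zeta}. This proves (i).

\textbf{(4) Inference loss and amplification.} By Lemma \ref{lem:construct}, the vectors $w_i'=k\widehat\theta_i/\sqrt d$ follow \eqref{eq:chain} with step $\gamma vk$, started at $kw_0$. By (i), this step lies in $[\kappa,1/11]$, and this start is allowed in Lemma \ref{lem:chain}. So \eqref{eq:error} and \eqref{eq:close} give
\begin{equation}\label{eq:final}
L_m\le\frac d{k^2}\Big(\E\dist(w_m',\cS)^2+(k-1)^2\,\E\|w^\star\|^2\Big)\le Cd\big(d^Ce^{-cm}+e^{-c_Rd}+\epsilon\big).
\end{equation}
Since $m\ge T$, $T\le d$, and $T/\log d$ is large, this proves (ii).

We have $J_i=I+\gamma vk\nabla G_n(w_i')$. With probability at least $1-e^{-c_RT}$, the event $\cE$ holds and the chain $(w_i')$ has $\tau\le T$. Then $\|J_i\|\le1-\kappa$ for $i\ge T$ by Lemma \ref{lem:chain}(b). Also $\|J_i\|\le2$ for all $i$, since $\|\nabla G_n\|\le9$ on $\cB$. Thus
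\[
\sum_{i=1}^{m-1}\rho_i^{(m)}\le T\,2^T(1-\kappa)^{m-T}+\sum_{j\ge1}(1-\kappa)^j\le\frac1\kappa\qquad\text{for }m\ge CT .
\]
This proves (iii).
\end{proof}

\begin{remark}[Explicit exponent for the warm start]\label{rem:rate}
For the warm start, part (3) of the proof of Lemma \ref{lem:chain} begins at a constant $\alpha$, so $\tau\le C$. The argument above then applies to any $T=\Theta(\log d)$. After $C\log(1/\delta)$ further steps, the chain is within $\delta$ of $w^\star$, where $\nabla G_n\preceq-(2-O(\delta))I$. Fix $\mu\in(0,4)$ and take $\delta$ small in terms of $\mu$. On $\cE$, the ground-truth and generated chains then contract by a factor $1-\mu\kappa$ per step. So we may take $\epsilon=C_RT(1-\mu\kappa)^{2T}$, and the first inequality of \eqref{eq:final} gives $\sup_{m\ge T}L_m\le C_R\,dT(1-\mu\kappa)^{2T}$. This is the rate stated in \cite[Theorem 3.4]{li}, for every $\mu$ allowed there except the endpoint $\mu=4$.
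\end{remark}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\begin{proof}
(i) Condition on $X$, $X^\top\theta^\star$, $\theta_0$, and the estimate $\widehat\theta$. The projection of $\theta^\star$ onto the orthogonal complement of $\operatorname{span}(x_1,\dots,x_n,\widehat\theta)$ is a standard Gaussian in at least $d-n-1$ dimensions. Its norm is a lower bound on both $\|\widehat\theta-\theta^\star\|$ and $\|\widehat\theta+\theta^\star\|$.

(ii) Here $C$ depends only on $M$. Let $z=X^\top\mathbf e$, draw an independent $z'\sim\mathcal N(0,I_n)$, and put $X'=X+\mathbf e(z'-z)^\top$. Then $X'$ is a standard Gaussian matrix and $z'=X'^\top\mathbf e$. The variables $X'$, $z$, $\mathbf e$, $\|w^\star\|$, and $w_0$ are independent. Let $\mathcal F$ be generated by $X'$, $(|z_j|)_j$, $\|w^\star\|$, and $w_0$. Given $\mathcal F$, the vector $\mathbf e$ is uniform on the sphere, and the signs of the $z_j$ are independent and uniform.

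Run the recursion from $w_0$ with $X'$ in place of $X$, keeping the labels $\bar y_j=\|w^\star\|^2z_j^2$. Call the iterates $w_i'$, and put $f_{h,i}=\phi_h(X'^\top K_hw_i'+b_h\bar y)$. These vectors are $\mathcal F$-measurable. We work on the $\mathcal F$-measurable event
\[
\|X'\|\le3\sqrt n,\qquad\|z\|\le2\sqrt n,\qquad\|\bar y\|\le2\sqrt n,\qquad\max_j|z_j|\le n^{1/4},
\]
which has probability $1-o(1)$. On it, $\|z-z'\|\le5\sqrt n$ and $\|X\|\le8\sqrt n$. By induction, $\|w_i'\|+\|f_{h,i}\|/\sqrt n\le C^{i+1}$. Subtract the two recursions and use $X-X'=\mathbf e(z-z')^\top$:
\[
\|w_{i+1}-w_{i+1}'\|\le C\|w_i-w_i'\|+C\sum_h\Big(|\mathbf e^\top K_hw_i'|+\frac{|\mathbf e^\top X'f_{h,i}|}n+\frac{|z^\top f_{h,i}|}n\Big).
\]
Given $\mathcal F$, the first two terms in the sum have mean at most $C^{i+1}d^{-1/2}$, because $\mathbf e$ is uniform. The third has mean at most $\max_j|z_j|\,\|f_{h,i}\|/n\le C^{i+1}n^{-1/4}$, because the signs are independent. By induction,
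\[
\E\big[|\mathbf e^\top w_m|\,\big|\,\mathcal F\big]\le\E\big[\|w_m-w_m'\|+|\mathbf e^\top w_m'|\,\big|\,\mathcal F\big]\le C^{m+1}d^{-1/4}.
\]
This is $o(1)$ for $m\le c\log d$ with $c$ small. Since $\dist(w_m,\cS)\ge\|w^\star\|-|\mathbf e^\top w_m|$ and $\|w^\star\|\to1$ in probability, we conclude that $L_m\ge(1-o(1))d/2$.
\end{proof}

\end{document}
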